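# Estimating the Residual Waiting Time When the Renewals Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a stationary ergodic binary time series in which zeros occur is produced by a hidden system with finitely many phases and finitely many interacting clocks, whose lifetime laws are arbitrary and unknown. We construct stopping times of density one along which the conditional distribution of the time to the next zero is estimated almost surely, at a polynomial rate. The same holds for the conditional mean if the waiting time has a finite moment of some positive order. When a bound on the numbers of phases and clocks is fixed in advance, the scheme is also consistent, along rarer stopping times, for all other stationary ergodic binary processes in which zeros occur. These results follow from a criterion for classes of functions of countable Markov chains: long hidden excursions should be visible in the data, and the block probabilities should span spaces of subexponential dimension. No positive exponential rate can be allowed in the last condition.

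## I. INTRODUCTION AND RESULTS

By a *process* we mean a two-sided stationary ergodic binary time series $\{X_t\}$ with $P(X_0=0)>0$. Put $X_a^b=(X_a,\dots,X_b)$, and let $P(x)$ be the probability of the word $x$. The residual waiting time is

$$\sigma_t=\max\{k\ge0: X_{t+1}^{t+k}=1^k\}.$$

We want to estimate its conditional distribution $\mathcal L(\sigma_t|X_0^t)$ and its conditional mean without knowing $P$. Distributions are compared in the $\ell^1$ norm $\|\cdot\|$.

By the results of Bailey [3] and Ryabko [18], no estimate of this distribution is almost surely consistent at all times for all processes. Morvai [11] showed that universal prediction becomes possible along very sparse stopping times. For renewal processes, Morvai and Weiss [13] obtained stopping times of density one. In [14] they combined the two properties: assuming $E\sigma_0^\alpha<\infty$ for an $\alpha>2$, one scheme estimates the conditional mean for all processes and has density one for renewal processes. They treat conditional distributions in [15], rates for renewal processes in [16], and finitarily Markovian processes with exponential tails in [17].

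These fast schemes count earlier occurrences of a finite context that determines the prediction. There need be no such context if a renewal process is observed with errors, or if a zero reports the failure of one of two machines without saying which. Bounds on the expected prediction loss are known for some models with infinite memory [9], but they do not identify the times at which an estimate can be trusted. We show that the result of [14] extends to the following class.

A *clock system* has a finite set of phases and a finite set of clocks. Its state consists of a phase $y$ and an age $a_i\ge0$ for each clock $i$. The phase specifies an output $f(y)\in\{0,1\}$ and a set of running clocks. One step has three parts.

1. The running clocks ring independently, clock $i$ with probability $h_i(a_i)$. Let $A$ be the set of those that ring.
2. A new phase and a set $B\supseteq A$ of clocks are drawn from a distribution depending on $(y,A)$.
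3. The clocks in $B$ are reset to age zero. The other clocks that were running age by one, and the rest keep their ages.

The hazard functions $h_i$ are arbitrary. This is a discrete time form of the generalized semi-Markov processes described in [8].

Let $\mathcal M_d$ consist of the processes that are outputs of clock systems with at most $d$ phases and at most $d$ clocks, run in a stationary distribution on one irreducible class of states. Put $\mathcal M=\bigcup_d\mathcal M_d$. All renewal processes belong to $\mathcal M_2$. In their stationary ergodic regimes, the following belong to $\mathcal M$:

- finite superpositions of independent renewal processes, with or without memoryless noise;
- hidden semi-Markov processes with finitely many states;
- the departures from a queue with a finite buffer and general interarrival and service laws.

The scheme will use three properties of these classes. For a word $x$, let $\mathrm{fr}(x)$ be the vector whose coordinate at a nonempty word $u$ is the number of occurrences of $u$ in $x$, divided by the length of $x$. Both $\mathrm{fr}(x)$ and $P=(P(u))_u$ are points in a countable product of unit intervals. Fix a metric for this product and a countable base $U_1,U_2,\dots$ of open sets.

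A process has **visible excursions** if $X_t=f(S_t)$ for a stationary irreducible Markov chain on a countable set, and there are a finite set $K$ of states, a neighborhood $U_*$ of $P$ and a constant $c>0$ such that, for large $\ell$,

$$P\big(\mathrm{fr}(X_1^\ell)\in U_*,\ \#\{1\le t\le\ell:S_t\notin K\}>\ell/4\big)\le e^{-c\ell}.\tag{1}$$

The excursions from $K$ may have heavy tails, provided that they disturb the observed frequencies. None of the objects in (1) is known to the estimator.

A class $\mathcal C$ has **subexponential dimension** if there are linear spaces $V_m$ of functions on $\{0,1\}^m$, with $\log(1+\dim V_m)=o(m)$, such that for each $P\in\mathcal C$ and all $m\ge m(P)$,

$$\big(x\mapsto P(x1^k)\big)\in V_m\quad\text{for every }k\ge0.\tag{2}$$

Finally, $\mathcal C$ is **closed** if it contains every process that is absolutely continuous with respect to a weak limit of members of $\mathcal C$.

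Fix a class $\mathcal C$ of subexponential dimension. As in [14], the scheme consists of two algorithms and a test that chooses between them.

The first algorithm uses $X_0^n$ to prepare for the times $n<t\le2n$, where $n$ runs through the large powers of two. Choose integers $\ell=\ell_n$ with $\ell/\log n\to\infty$ so slowly that

$$M=\ell^3(1+\dim V_{2\ell})=n^{o(1)}.$$

Put $L=\lceil n^{1/10}\rceil$, $T=\{2\ell,\dots,n-L\}$ and $W_t=X_{t-2\ell+1}^t$. Let $G(U)$ be the set of words of length $2\ell$ both of whose halves have their frequency vectors in $U$. Let $U^{(n)}$ be the first of $U_1,\dots,U_\ell$ that minimizes

$$\operatorname{diam}U+\frac1n\#\{t\in T:W_t\notin G(U)\},\tag{3}$$

and write $G=G(U^{(n)})$.

Restrict the functions in $V_{2\ell}$ to $G$. Auerbach's lemma and the Hahn–Banach theorem give a basis $\{e_i\}$ of the resulting space, with $\|e_i\|=1$, and functions $\varphi_i:G\to[-1,1]$ such that every $v$ in the space satisfies

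$$v(x)=\sum_i e_i(x)\sum_{z\in G}\varphi_i(z)v(z).\tag{4}$$

Fix these in advance for each $n$ and each possible $G$, and set $\varphi_i=0$ outside $G$. For $x\in G$ and $0\le k\le L$ define

$$e(x)=\sum_i|e_i(x)|,\qquad N_k(x)=\sum_i e_i(x)\sum_{t\in T}\varphi_i(W_t)I_{\{\sigma_t\ge k\}}.$$

The number $N_k(x)$ takes the place of the count of $x1^k$. It can be accurate even if $x$ has never occurred. The algorithm stops at $t\in(n,2n]$ when

$$W_t\in G\quad\text{and}\quad N_0(W_t)>n\,e(W_t)/M.\tag{5}$$

At such a time put $s_k=N_k(W_t)/N_0(W_t)$ for $k\le L$, and $s_k=0$ for $k>L$. The distribution is estimated by $(s_k-s_{k+1})_{k\ge0}$ and the mean by $\sum_{k\ge1}s_k$. Replacing the former by a nearest probability vector at most doubles its error.

The second algorithm uses the stopping times of [11], started at a zero. Let $\eta_0=\min\{t\ge0:X_t=0\}$ and

$$\eta_{j+1}=\eta_j+\min\{t>0:X_t^{t+\eta_j}=X_0^{\eta_j}\}.$$

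At time $\eta_j$, $j\ge1$, it reports the empirical distribution and the average of $\sigma_{\eta_0},\dots,\sigma_{\eta_{j-1}}$. These values have been observed, since $X_{\eta_j}=0$.

The test accepts at time $n$ if $Q(G)\ge1/2$ for some $Q\in\mathcal C$. During $(n,2n]$ we use the first algorithm if the test accepts, and the second otherwise. Let $\lambda_1<\lambda_2<\cdots$ be the resulting stopping times, let $\hat q_j$ and $\hat\theta_j$ be the two estimates at $\lambda_j$, and put

$$\Delta_j=\|\hat q_j-\mathcal L(\sigma_{\lambda_j}|X_0^{\lambda_j})\|,\qquad \Delta_j'=|\hat\theta_j-E(\sigma_{\lambda_j}|X_0^{\lambda_j})|.$$

We make no claim about the computational cost of this scheme.

**Theorem 1** Let $\mathcal C$ have subexponential dimension, and let each of its members have visible excursions.

(a) For every process in $\mathcal C$, almost surely,

$$\lim_{j\to\infty}\frac{\lambda_j}{j}=1\quad\text{and}\quad\Delta_j=O(j^{-1/11}).$$

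If also $E\sigma_0^\alpha<\infty$ for some $0<\alpha\le1$, then $\Delta_j'=O(j^{-\alpha/11})$ almost surely.

(b) If $\mathcal C$ is closed, then for every process outside $\mathcal C$, almost surely all the $\lambda_j$ are finite, $\Delta_j\to0$ and $\Delta_j'\to0$.

**Theorem 2** The class $\mathcal M$ has subexponential dimension, its members have visible excursions, and each $\mathcal M_d$ is closed.

Thus a single scheme satisfies (a) on all of $\mathcal M$. For each fixed $d$, a single scheme has density one on $\mathcal M_d$ and estimates the conditional distribution consistently for every process. It also estimates the conditional mean whenever $\sigma_0$ has a finite moment of positive order. The case $d=2$ already gives the conclusions of [14] under a weaker assumption. The moment assumption cannot simply be omitted: by [13, Theorem 4], no scheme of density one estimates the conditional mean for all renewal processes.

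The growth condition on the dimension is sharp.

**Theorem 3** For every $\varepsilon>0$ there is a class of processes with visible excursions and bounded $\sigma_0$, satisfying (2) with $\dim V_m\le e^{\varepsilon m}$ for large $m$, for which no scheme almost surely has density one and is consistent on every member. This holds both for the conditional distribution and for the conditional mean.

Several ingredients have earlier sources. The counting of renewal types by partitions is due to Csiszár and Shields [7], and Han, Jiang and Wu [9] combine it with a memory bound to control expected loss. Bases like (4) appear in online learning as barycentric spanners [2], and linear structure is used for prediction with abstention in [10].

Travers [19] proved exponential forgetting for finite hidden Markov models whose states can be merged. We need a version for countable chains without that assumption. Our use of conditionally independent hidden paths is related to [1], and the summation of square roots in Step 3 below was suggested by the method of [4]. The proof of Theorem 3 follows the inductive pattern of [18] and [12].

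## II. PROOF OF THEOREM 1

The first two steps apply to every process and give (b). Steps 3 to 5 show that a typical window $W_t$ carries nearly all the information in the past. The last three steps analyze the first algorithm. Positive constants $c$ and $C$ may depend on the process and change from line to line.

**Step 1.** The second algorithm is consistent for every process.

Put $Z_j=\sigma_{\eta_j}$, and let $\mathcal F_j$ be generated by $X_0^{\eta_j}$. Then $Z_j$ is $\mathcal F_{j+1}$-measurable. Each atom of $\mathcal F_j$ is a cylinder, and the first return map to it preserves the conditional measure. Hence

$$\mathcal L(Z_{j+1}|\mathcal F_j)=\mathcal L(Z_j|\mathcal F_j).$$

Work conditionally on the value of $\eta_0$. The $Z_j$ are then identically distributed, and they are integrable because $\sum_kP(01^k)=1$. What remains is the strong law for conditionally identically distributed sequences [5], whose proof is short here.

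Let $Y_j$ be $Z_j$ or $I_{\{Z_j=k\}}$. The nonnegative martingale $E(Y_j|\mathcal F_j)$ has a limit $Y$. Put $Y_j'=Y_jI_{\{Y_j\le j\}}$. By integrability, $Y_j'=Y_j$ eventually and $\sum_{j\ge1}E(Y_j')^2/j^2<\infty$. So the averages of the martingale differences $Y_j'-E(Y_j'|\mathcal F_j)$ tend to zero almost surely. Also, $E(Y_j-Y_j'|\mathcal F_j)$ is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. Thus the averages of the $Y_j$ converge to $Y$.

This proves consistency for the mean and for each point mass. By bounded convergence the sum of the limiting point masses has expectation one, so it equals one almost surely. Scheffé's lemma gives consistency in $\ell^1$.

**Step 2.** The sets $U^{(n)}$ shrink to $P$, and (b) holds.

Fix a basic neighborhood $U$ of $P$. The probability that $\mathrm{fr}(X_{-m+1}^0)\in U$ for all $m\ge m_0$ tends to one as $m_0\to\infty$. The ergodic theorem, applied to these events, shows that almost surely only $o(n)$ times $t\in T$ have $W_t\notin G(U)$.

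Consequently the minimum in (3) tends to zero. Moreover, $U^{(n)}$ eventually meets each such $U$. Its diameter tends to zero, so it eventually lies inside any given neighborhood of $P$.

Suppose the test accepts infinitely often, with witnesses $Q_n\in\mathcal C$. Along these $n$, for every word $u$,

$$Q_n(u)\ge E_{Q_n}\big[\mathrm{fr}(X_1^\ell)(u)\big]\ge P(u)/2-o(1).$$

A weak limit $Q$ of the $Q_n$ therefore satisfies $P\le2Q$. If $\mathcal C$ is closed, this forces $P\in\mathcal C$. So for $P\notin\mathcal C$ only the second algorithm is eventually used, and (b) follows from Step 1.

From now on $P\in\mathcal C$. Let $\pi$ be the stationary distribution of the chain in (1). Enlarge $K$ so that $\pi(K)>1/2$, and shrink $U_*$ so that every word with frequency vector in $U_*$ contains a zero. Neither change affects (1). Put $\pi_*=\min_{s\in K}\pi(s)$.

**Step 3.** We bound the time that two hidden paths spend in certain sets of pairs.

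Let $J$ be the joint law of two two-sided hidden paths $S,S'$ drawn independently given the whole sequence $X$. This law is stationary. Call a set $\mathcal A$ of pairs of states *transient* if

$$J\big((S_t,S_t')\in\mathcal A\text{ for all }t\big)=0.$$

Let $\mathcal H$ be generated either by $X_a^b$ or by $(S_a,X_a^b)$. By *twins over* $\mathcal H$ we mean $S_a^b$ together with a path $S'$ drawn independently from the same conditional law given $\mathcal H$. We claim that for transient $\mathcal A$, any twins, and any interval $I\subseteq[a,b]$ of $\ell$ times,

$$P\big(\mathrm{fr}(X_I)\in U_*,\ (S_t,S_t')\in\mathcal A\text{ for all }t\in I\big)\le Ce^{-c\ell},\tag{6}$$

with constants independent of $a$, $b$ and $I$.

Write $P(\gamma)$ for the stationary probability of a finite hidden path. For a word $z$, let $w(z)$ be the sum of $P(\gamma)P(\gamma')$ over the pairs of paths that both have output $z$ and stay in $\mathcal A$. Then $w(z)/P(z)^2$ is the probability that twins over $z$ stay in $\mathcal A$.

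Center a block of length $m$ at time zero. For fixed $j$, the conditional law of $S_{-j}^j$ given the output in this block converges in $\ell^1$, as $m\to\infty$, to its conditional law given $X$. By transience, the probability that twins over the block stay in $\mathcal A$ tends to zero. The Cauchy–Schwarz inequality gives $\sum_{|z|=m}w(z)^{1/2}\to0$. Fix $m$ so that this sum is at most $\pi_*/16$ for every length at least $m$.

Take times $u_1<\dots<u_r$ in $I$ that are at least $m$ apart. Let $H$ be the event that the twins stay in $\mathcal A$ on $[u_1,u_r)$ and are both in $K$ at each $u_i$. Put $p(s,z)=P(S_{u_1}=s,X_{u_1}^b=z)$.

The event $\{S_{u_1}=s,\ S_{u_1}'=s',\ X_{u_1}^b=z\}$ has probability at most $\min(p(s,z),p(s',z))$. Given this event, the two continuations are independent, with laws $P(\gamma)/p(s,z)$ and $P(\gamma')/p(s',z)$. If $q\le1$ is the conditional probability of $H$, the contribution to $P(H)$ is therefore at most

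$$\big(p(s,z)\,p(s',z)\,q\big)^{1/2}.$$

The product in parentheses is the total weight $\sum P(\gamma)P(\gamma')$ of the pairs of continuations that realize $H$. Cut $z$ into pieces $z_1,\dots,z_r$ beginning at the times $u_i$. The probability of a path is at most $\pi_*^{-(r-1)}$ times the product of the probabilities of its pieces. So the weight is at most

$$\pi_*^{-2(r-1)}w(z_1)\cdots w(z_{r-1})P(z_r)^2.$$

Taking square roots and summing over $z$ and $s,s'\in K$ gives $P(H)\le|K|^2\,16^{-(r-1)}$.

By (1), outside a set of probability $2e^{-c\ell}$, the event in (6) implies that both twins are in $K$ at $\ell/2$ or more times in $I$. At least $\ell/(2m)$ of these times lie in one residue class modulo $m$. There are at most $m2^{\ell/m+1}$ subsets of $I$ contained in a residue class. Summing the bounds for $P(H)$ gives at most $32m|K|^22^{-\ell/m}$, which proves (6).

**Step 4.** We exhibit two transient sets.

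Define

$$\beta(s,s')=E\min\big\{P(S_0=s|X_{-\infty}^0),\,P(S_0=s'|X_{-\infty}^0)\big\}.$$

Let $\mathcal A_1$ be the complement of $\{(s,s')\in K^2:\beta(s,s')>0\}$. A conditional probability that vanishes given $X_{-\infty}^0$ almost surely vanishes given $X$. Hence $\beta(S_t,S_t')>0$ for all $t$, $J$-almost surely. Each path visits $K$ with frequency greater than $1/2$, so the pair visits $K^2$. Thus $\mathcal A_1$ is transient.

Let $\mathcal A_2$ consist of the pairs $s\ne s'$ that are the endpoints of two paths $\gamma,\gamma'$ of positive probability with the same initial state and the same output. Fix such a pair, and place $\gamma,\gamma'$ on $[-r,0]$. Let $\mu_s$ be the law of $X_1^\infty$ given $S_0=s$. Let $q(X_1^\infty)$ be the probability that independent paths from $s$ and $s'$, each conditioned on the output $X_1^\infty$, never meet.

By Poincaré recurrence, paths that meet at time $-r$ meet again at positive times, $J$-almost surely. Therefore

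$$E\big[P(\gamma|X)\,P(\gamma'|X)\,q\big]=0.$$

Given $\gamma$ and given $\gamma'$, the laws of $X$ are $\rho\otimes\mu_s$ and $\rho\otimes\mu_{s'}$, with the same law $\rho$ of $X_{-\infty}^0$. Both dominate $\rho\otimes(\mu_s\wedge\mu_{s'})$. It follows that $q=0$ almost everywhere for $\mu_s\wedge\mu_{s'}$.

The measure $P(S_0=s|X)P(S_0=s'|X)\,dP$ has an $X_1^\infty$-marginal dominated by both $\mu_s$ and $\mu_{s'}$. So $q$ has integral zero against it. This integral is the $J$-probability of being at $(s,s')$ at time zero and never meeting afterwards. Summing over the pairs shows that $\mathcal A_2$ is transient.

**Step 5.** Typical windows forget the earlier past exponentially fast.

Write $\sigma=\sigma_{2\ell}$ and $\Gamma=\{X_1^{2\ell}\in G(U_*)\}$. We prove that, uniformly in $a\le1$,

$$E\,I_\Gamma\big\|\mathcal L(\sigma|X_a^{2\ell})-\mathcal L(\sigma|X_1^{2\ell})\big\|\le Ce^{-c\ell}.\tag{7}$$

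Put $g_t(s)=\mathcal L(\sigma|S_t=s,X_{t+1}^{2\ell})$. For twins over $\mathcal H$ with $b=2\ell$, both $g_t(S_t)$ and $g_t(S_t')$ are martingales for the filtration generated by $\mathcal H$ and the pair. Let $\tau\in[t,2\ell]$ be a stopping time and let $H\in\mathcal H$. Conditioning on $\mathcal H$ and $S_t$ gives

$$E\,I_H\|g_t(S_t)-\mathcal L(\sigma|\mathcal H)\|\le E\,I_H\|g_\tau(S_\tau)-g_\tau(S_\tau')\|.\tag{8}$$

First let $\mathcal H$ be generated by $(S_a,X_a^{2\ell})$ with $a\le0$. Take $1\le t\le\ell$ and $H=\Gamma_2=\{\mathrm{fr}(X_{\ell+1}^{2\ell})\in U_*\}$. Let $\tau$ be the first meeting time in $(\ell,2\ell]$, or $2\ell$ if there is none. These twins start from a common state, so they are in $\mathcal A_2$ whenever they differ. By (6), the right side of (8) is at most $Ce^{-c\ell}$.

As $a\to-\infty$, $\mathcal L(\sigma|\mathcal H)$ tends in mean to $g=\mathcal L(\sigma|X_{-\infty}^{2\ell})$. This follows from martingale convergence, stationarity and the following instance of the merging theorem of [6]:

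$$E\|\mathcal L(\sigma_r|S_0,X_0^r)-\mathcal L(\sigma_r|X_0^r)\|=E\|\mathcal L(S_0|X_0^r,\sigma_r)-\mathcal L(S_0|X_0^r)\|\to0.$$

Here both laws on the right converge in mean to $\mathcal L(S_0|X_0^\infty)$. We conclude that

$$E\,I_{\Gamma_2}\|g_t(S_t)-g\|\le Ce^{-c\ell},\qquad1\le t\le\ell.\tag{9}$$

For two states define

$$\delta_t(s,s')=\sum_z\min\{\mu_s(z),\mu_{s'}(z)\}\,\|g_t(s)-g_t(s')\|,$$

where $z$ ranges over the values of $X_{t+1}^{2\ell}$ for which $\Gamma_2$ holds. The left side of (9) equals

$$E\sum_sP(S_t=s|X_{-\infty}^t)\sum_z\mu_s(z)\,\|g_t(s)-g\|,$$

where $g$ is evaluated at the past $X_{-\infty}^t$ followed by $z$. Keep the terms of two distinct states and use the triangle inequality. This gives

$$\beta(s,s')\,\delta_t(s,s')\le Ce^{-c\ell}.\tag{10}$$

Now apply (8) again, with $\mathcal H$ generated by $X_1^{2\ell}$, $t=1$ and $H=\Gamma$. Let $\tau$ be the first time in $[1,\ell]$ at which the pair is outside $\mathcal A_1$, or $\ell$ if there is none. By (6) and (10),

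$$E\,I_\Gamma\|g_1(S_1)-\mathcal L(\sigma|X_1^{2\ell})\|\le Ce^{-c\ell}+\sum_{t=1}^{\ell}\sum_{(s,s')\notin\mathcal A_1}\delta_t(s,s')\le C\ell e^{-c\ell}.$$

The last inequality holds because only finitely many pairs occur, each with $\beta>0$. Since $\mathcal L(\sigma|X_a^{2\ell})=E(g_1(S_1)|X_a^{2\ell})$, Jensen's inequality yields (7).

**Step 6.** Counts on typical windows converge at a polynomial rate, up to a common random factor.

For each $n$, consider those of $U_1,\dots,U_\ell$ that lie in $U_*$. For each such set $U$, with its functions $\varphi_i$, take

$$F_t=I_{\{W_t\in G(U)\}}\quad\text{and}\quad F_t=\varphi_i(W_t)I_{\{\sigma_t\ge k\}},\quad0\le k\le L.$$

This is a deterministic family of at most $n^{1/10+o(1)}$ functions, each bounded by one. For an interval $I$ put $\nu(I)=\#\{t\in I:S_t\in K\}/\pi(K)$. We claim that almost surely, for all large dyadic $n$, all these $F$ and all intervals $I\subseteq[0,2n]$,

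$$\Big|\sum_{t\in I}F_t-\nu(I)EF_0\Big|\le n^{7/9}.\tag{11}$$

Let $F_t'=F_t$ if $S$ visits $K$ during $(t-\ell,t]$, and $F_t'=0$ otherwise. By (1), these differ only on an event of probability at most $e^{-c\ell}$, the same for all $F$. This bound is smaller than every power of $n$, so we may work with $F'$.

Let $u_j$ be the successive visits to $K$, with $u_0$ the first at or after zero. Put $\xi_j=\sum_{u_j\le t<u_{j+1}}F_t'$. Then $|\xi_j|\le\ell$. Under $P(\cdot|S_0\in K)$ the sequence $\xi_j$ is stationary, with mean $EF_0'/\pi(K)$.

The variable $\xi_j$ depends only on the path between $u_{j-2\ell}$ and $u_{j+\ell+L}$. Let $R$ be the transition matrix of the finite irreducible chain $S_{u_j}$, and let $R^\infty$ be the Cesàro limit of its powers. For $j\ge3\ell+L$, the strong Markov property gives

$$\operatorname{Cov}(\xi_0,\xi_j)=v\,(R^{\,j-3\ell-L}-R^\infty)\,v',$$

where the vectors $v,v'$ do not depend on $j$ and have entries bounded by $\ell$. The partial sums of $R^j-R^\infty$ are bounded, also when the chain is periodic. Hence

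$$\operatorname{Var}\sum_{j=0}^{r-1}\xi_j\le Cr\ell^2(\ell+L).$$

Apply Chebyshev's inequality, with deviation $n^{3/4}$, at each multiple $r\le2n+1$ of $\lceil n^{3/4}\rceil$. The total probability over all these $r$ and all $F$ is at most

$$n^{1/4}\cdot n^{1/10}\cdot n^{1+1/10-3/2+o(1)}=n^{-1/20+o(1)},$$

which is summable over dyadic $n$. Intermediate values of $r$ add an error $O(\ell n^{3/4})$, and the ends of $I$ add at most $2\ell$. Finally, the law of the path seen from $u_0$ is absolutely continuous with respect to $P(\cdot|S_0\in K)$. So (11) holds almost surely under $P$.

**Step 7.** The test eventually accepts, and the stopping times have density one.

By Step 2, eventually $U^{(n)}\subseteq U_*$, so (11) applies to the selected $G$. By the ergodic theorem, $\nu(T)$ and $\nu((n,2n])$ are both asymptotic to $n$.

All but $o(n)$ of the times in $T$ have $W_t\in G$. Hence (11) gives $P(G)\to1$, where $P(G)=\sum_{x\in G}P(x)$. In particular, $P$ itself eventually witnesses acceptance. A second use of (11) shows that all but $o(n)$ of the times in $(n,2n]$ have $W_t\in G$.

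Combining (2), (4) and (11), we obtain

$$|N_k(x)-\nu(T)P(x1^k)|\le n^{7/9}e(x),\qquad x\in G,\ 0\le k\le L.\tag{12}$$

Thus, for large $n$, (5) holds whenever $W_t\in G$ and $P(W_t)>3e(W_t)/M$.

For each possible $G$, the words $x\in G$ with $P(x)\le3e(x)/M$ have total probability at most $3\dim V_{2\ell}/M\le3\ell^{-3}$. There are at most $\ell$ choices of $G$. So the expected fraction of times in $(n,2n]$ at which such a word appears is at most $3\ell^{-2}$. This is summable over dyadic $n$, and the fraction tends to zero almost surely.

The scheme therefore omits only $o(n)$ times in $(n,2n]$, and $\lambda_j/j\to1$.

**Step 8.** We bound the errors at the stopping times.

Suppose that (5) holds with $W_t=x$ and $n$ large. By (12),

$$\sum_{k=0}^L\Big|s_k-\frac{P(x1^k)}{P(x)}\Big|\le2(L+1)Mn^{-2/9}=O(n^{-1/10}),\tag{13}$$

and also $P(x)\ge e(x)/(2M)>0$.

Every word in $G(U_*)$ contains a zero. Classifying these words by their last zero gives

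$$\sum_{z\in G(U_*)}P(z1^k)\le2\ell P(01^k).\tag{14}$$

By (4) we have $|v(x)|\le e(x)\|v\|$. Applying this to $v(z)=P(z1^k)$ shows that, for every $k$,

$$P(x1^k)/P(x)\le4\ell M\,P(01^k).\tag{15}$$

The numbers $P(01^k)$ are nonincreasing and sum to one, so $P(01^{L+1})\le1/L$. By (13) and (15), the estimated distribution is within $n^{-1/10+o(1)}$ of $\mathcal L(\sigma_t|W_t)$.

Moreover, $\sum_{k>L}P(01^k)=P(\sigma_0>L)$, which is $O(L^{-\alpha})$ under the moment assumption. In that case the estimated mean is within $n^{-\alpha/10+o(1)}$ of $E(\sigma_t|W_t)$.

It remains to replace $W_t$ by $X_0^t$. Fix an integer $r\ge1$. By (7) and the Borel–Cantelli lemma, eventually

$$\|\mathcal L(\sigma_t|X_0^t)-\mathcal L(\sigma_t|W_t)\|\le n^{-r-1}$$

for all $t\in(n,2n]$ with $W_t\in G(U_*)$. This proves the bound on $\Delta_j$. It also shows that the two conditional means of $\min(\sigma_t,n^r)$ differ by at most $1/n$.

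Under the moment assumption choose $r\ge4/\alpha$. By (14),

$$E\big[(\sigma_t-n^r)^+I_{\{W_t\in G(U_*)\}}\big]\le2\ell P(\sigma_0>n^r)\le C\ell n^{-4}.$$

By Markov's inequality and the Borel–Cantelli lemma, both conditional means of this excess are eventually at most $1/n$ for all $t\in(n,2n]$. The bound on $\Delta_j'$ follows, and Theorem 1 is proved.

## III. PROOF OF THEOREM 2

The *record* of a clock system is the sequence $(A_t,B_t,y_t)$ of ringing sets, reset sets and phases. It takes values in a finite alphabet. For fixed $d$ there are only finitely many choices of the phases, the clocks, the running sets and $f$. Call such a choice a *layout*.

**Step 1.** The dimension is subexponential.

Fix a layout, and consider an initial phase $y_0$ together with a record of length $m$ in which only running clocks ring. The resets cut the history of each clock into *lives*. The length of a life is its number of running steps. The *type* of the record consists of the following data:

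- the phases $y_0$ and $y_m$, and the number of occurrences of each quadruple $(y_{t-1},A_t,B_t,y_t)$;
- for each clock, whether it is reset, the observed lengths of its first and last lives, and whether the first ends by ringing;
- for each clock and each $k\ge1$, the numbers of intermediate lives of length $k$ that end with and without ringing.

Given the initial ages, the type determines both the probability of the record and the final state. Indeed, an intermediate life of clock $i$ of length $k$ contributes $h_i(k-1)\prod_{a<k-1}(1-h_i(a))$ if it ends by ringing, and $\prod_{a<k}(1-h_i(a))$ otherwise. The remaining factors are determined by the first two items.

Hence, for every system with this layout and every $k$, the function $x\mapsto P(x1^k)$ is a linear combination of the functions

$$x\mapsto\#\{\text{records of a given type with output }x\}.$$

These functions do not depend on the parameters of the system.

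The first two items have polynomially many values. The third is given by at most $2d$ partitions of integers not exceeding $m$. An integer $j$ has at most $e^{\pi\sqrt{2j/3}}$ partitions. So (2) holds for $\mathcal M_d$ with spaces of dimension at most $e^{C_d\sqrt m}$.

For $\mathcal M$, use at length $m$ the space belonging to $\mathcal M_{d(m)}$, where $d(m)\to\infty$ and $C_{d(m)}=o(\sqrt m)$.

**Step 2.** We identify the limits of clock systems.

Take a sequence of systems with a common layout, arbitrary parameters and arbitrary initial distributions. Average the shifts of the law of the $j$th record over the times $1,\dots,m_j$, where $m_j\to\infty$. Let $\mu$ be a weak limit of these averages. It is stationary, and we extend it to two-sided records.

Let $P$ be a process and $\mathcal I$ a set of clocks. Let $H$ be the event that the output has limiting frequencies $P$ and that $\mathcal I$ is the set of clocks that are ever reset. We claim that if $\mu(H)>0$, then $P$ is the output of a stationary irreducible system with the same phases and with clock set $\mathcal I$.

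Pass to a subsequence along which all hazards and all the distributions in rule 2 converge. A finite piece of the past record that contains a reset of every clock in $\mathcal I$ determines their ages. For such a piece, rule 1 for these clocks is an identity between probabilities of cylinders, so it passes to the limit. The same is true of rule 2.

Under $\mu$, rule 2 therefore holds given the entire past and the current ringing set. Rule 1 holds for the clocks in $\mathcal I$, given the entire past, on the event that they have all been reset before.

The event $H$ is invariant, so up to a null set it is determined by the past. Conditioning on $H$ thus preserves stationarity and these rules. On $H$, each clock in $\mathcal I$ has been reset in the past, by Poincaré recurrence. The other clocks never ring, since $A_t\subseteq B_t$.

So, given $H$, the phase and the ages of the clocks in $\mathcal I$ form a stationary Markov chain governed by a clock system with clock set $\mathcal I$. This chain is a countable mixture of irreducible ones. Each of them has output frequencies $P$, and hence output law $P$. This proves the claim.

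**Step 3.** The class $\mathcal M_d$ is closed.

Suppose that $Q_j\in\mathcal M_d$ converge weakly to $Q$, and that a process $P$ is absolutely continuous with respect to $Q$. Along a subsequence the layout is fixed and the stationary laws of the records converge to some $\mu$. With positive $\mu$-probability the output has frequencies $P$. Hence Step 2 applies for some $\mathcal I$, and $P\in\mathcal M_d$.

**Step 4.** Every $P\in\mathcal M_d$ has visible excursions.

Among the systems that show $P\in\mathcal M_d$, choose one with the fewest clocks, and let $S_t$ be its state. If it has no clocks, the chain is finite and (1) is trivial.

Otherwise, we claim that there is a neighborhood $U$ of $P$ such that, for all large $m$ and all states $s$,

$$P\big(\mathrm{fr}(X_1^m)\in U,\text{ some clock is not reset in }[1,m]\ \big|\ S_0=s\big)\le\tfrac1{20}.\tag{16}$$

Suppose not. Then there are neighborhoods shrinking to $P$, lengths $m_j\to\infty$ and initial states for which (16) fails. Along a subsequence, one fixed clock accounts for a part $H_j$ of the event with probability at least $1/(20d)$.

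Form the averages of Step 2, both for the full laws and for their restrictions to $H_j$. Along a further subsequence they converge to stationary measures $\mu\ge\mu'$. The measure $\mu'$ is nonzero, its output marginal is a multiple of $P$, and under it the fixed clock is never reset. Step 2 now represents $P$ with fewer clocks. This contradiction proves (16).

Fix $m$ so large that (16) holds and the set $D$ of words of length $m$ with frequency vector outside $U$ has probability less than $1/10$. Let $K$ be the finite set of states with all ages less than $m$, and put

$$U_*=\Big\{q:\sum_{u\in D}q(u)<\tfrac1{10}\Big\}.$$

If $S_t\notin K$, then some clock was not reset in $(t-m,t]$. By (16), the event $\{S_t\notin K,\ X_{t-m+1}^t\notin D\}$ has conditional probability at most $1/20$ given $S_{-\infty}^{t-m}$. Apply the Azuma–Hoeffding inequality in each residue class modulo $m$. Outside a set of exponentially small probability, this event occurs at no more than $\ell/10$ times $t\in[m,\ell]$.

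If $\mathrm{fr}(X_1^\ell)\in U_*$, fewer than $\ell/10$ times $t\in[m,\ell]$ have $X_{t-m+1}^t\in D$. The chain is then outside $K$ at no more than $\ell/5+m$ times, which is less than $\ell/4$ for large $\ell$. This gives (1) and proves Theorem 2.

## IV. PROOF OF THEOREM 3

**Step 1.** We construct the class.

Let $\{\xi_j\}$ be independent fair bits. Take a finite or infinite list of words $w_1,w_2,\dots$ in which $w_k$ begins with $0^k$. Put $\zeta_j=1$ if some word of the list ends at position $j$ of $\xi$, and $\zeta_j=0$ otherwise. For a fixed integer $R\ge2$, concatenate the blocks

$$1^R\,0\,\xi_j\,0\,\zeta_j\,0,$$

and place time zero uniformly in block zero. The result is stationary and ergodic, and $\sigma_0\le R$. Our class consists of these processes, for all lists.

At most $(R+5)4^{2+m/(R+5)}$ words of length $m$ can occur. Let $V_m$ be the space of functions supported on them. If $R$ is large, then $\dim V_m\le e^{\varepsilon m}$ for large $m$.

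As the hidden state in block $j$, take the position in the block, the bit $\xi_j$, and the longest suffix of $\xi_{-\infty}^j$ that is a prefix of a listed word. There are at most $r$ such prefixes of length $r\ge1$, so this suffix is almost surely finite. The states form a countable stationary ergodic Markov chain, and they determine the output.

Let $K$ consist of the states whose suffix has length at most $r_0$. If a long window meets $b$ blocks and spends more than a quarter of its time outside $K$, then at least $b/5$ of these blocks have suffixes longer than $r_0$. Selecting them from right to left gives disjoint intervals of $\xi$, of total length at least $b/5$, each carrying a prefix of length greater than $r_0$. Summing over their right endpoints and lengths bounds the probability by

$$2^{-b/10}\Big(1+\sum_{r>r_0}r2^{-r/2}\Big)^b.$$

For large $r_0$ this is exponentially small, so (1) holds.

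**Step 2.** Every scheme fails on some member of the class.

Suppose that a scheme is consistent and has density one on the whole class. At the zero just before $\zeta_j$, the residual waiting time equals $\zeta_j$. So either kind of estimate gives an estimate of the conditional probability of $\zeta_j=1$. Call $j$ *calm* if the scheme stops there and this estimate is less than $1/2$.

We choose words $w_k$ of increasing lengths $m_k\ge k+3$ inductively, building all processes from the same $\xi$ and the same origin. Consider the process with list $w_1,\dots,w_{k-1}$. For large $j$ the data determine $\zeta_j$ in advance. Hence the set $D$ of indices $j\ge0$ that have $\zeta_j=0$ but are not calm has density zero almost surely.

Let $w=0^ku$ have length $m$, where $u$ is uniform and independent of everything else, and put $n=2^m$. Let $Z$ count the occurrences of $w$ in $\xi$ that end in $[m,n]$. Then $EZ\to1$ as $m\to\infty$.

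Two specified disjoint occurrences have probability $2^{-2m}$. Two overlapping ones, at distance $s$, require that $w$ have period $s$, so their probability is at most $2^{s+k-m}2^{-m-s}=2^{k-2m}$. Thus $EZ^2\le2+o(1)$, and

$$P(Z>0)\ge\tfrac12-o(1).$$

We discard three events.

- An occurrence of $w$ ends in $[0,m)$. This has probability $o(1)$.
- An occurrence ends in $D\cap[0,n]$. This has probability at most $2^{k-m}E|D\cap[0,n]|=o(1)$.
- The word $w$ ends with one of $w_1,\dots,w_{k-1}$. For large $m$ this has probability at most $\sum_i2^{-m_i}\le1/8$.

For large $m$ we can therefore fix $w_k=w$, with $m_k=m$, so that the following holds with probability at least $1/3$. The first nonnegative index $j$ at which $w_k$ ends lies in $[m_k,2^{m_k}]$, and it is calm for the list $w_1,\dots,w_{k-1}$. For $k\ge2$ we also require

$$(2^{m_{k-1}}+1)2^{-m_k}\le2^{-k}/12.$$

Now use the infinite list. The probability that some word later than $w_k$ ends in $[0,2^{m_k}]$ is at most $1/12$. So with probability at least $1/4$ there is an index $j$ as above for which the data preceding $\zeta_j$ agree with those of the list $w_1,\dots,w_{k-1}$. The scheme then stops and reports a value below $1/2$. The true conditional probability is one, because $w_k$ has just been observed.

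These errors occur at times tending to infinity with $k$. By Fatou's lemma, infinitely many of them occur with probability at least $1/4$. This contradicts consistency and proves Theorem 3.

Density one was used only for finite lists, whose processes lie in $\mathcal M$. So the bound $d$ cannot be dropped if a scheme is to have density one on the clock systems and remain consistent for all processes. Compare [12], where the scheme is required to stop eventually at every time for Markov chains.
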